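# A Short Proof of the Polynomial Bound on the Chvátal Rank in the 0/1 Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bockmayr and Eisenbrand proved that for $n\ge2$ every polytope in the cube $[0,1]^n$ has Chvátal rank at most $6n^3\log n$. We give a short, self-contained proof of their theorem, with the smaller bound $\frac12n^2\log_2n+2n+1$. We make the coefficients of a valid inequality even by adding terms $x_i$ or $1-x_i$, divide by two, and remove the added terms again by averaging. The proof uses no faces of the polytope and no induction on its dimension. It treats irrational polytopes and empty or lower-dimensional integer hulls together with all others. It does not reach Del Pia's recent bound $O(n^2)$.

**Keywords**

Chvátal rank, Chvátal-Gomory closure, cutting plane, 0/1 polytope, integer programming

## 1 Introduction

Let $P\subseteq\mathbb R^n$ be a polytope and let $P_I$ be its *integer hull*, the convex hull of $P\cap\mathbb Z^n$. If $c\in\mathbb Z^n$ and $cx\le\delta$ holds on $P$, then the *cutting plane* $cx\le\lfloor\delta\rfloor$ holds on $P_I$. Imposing all cutting planes at once gives the *elementary closure* $P'$. Repeating this operation gives a chain $P=P^{(0)}\supseteq P^{(1)}\supseteq\cdots$, and the first index $t$ with $P^{(t)}=P_I$ is the *Chvátal rank* of $P$.

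The rank of a polytope is finite, but it admits no bound in terms of $n$ alone [Chv73]. For $P\subseteq[0,1]^n$ and $n\ge2$, Bockmayr and Eisenbrand [BE97] obtained the bound $6n^3\log n$; see also [BEHS99]. Eisenbrand and Schulz [ES03] lowered it to $O(n^2\log n)$ by scaling a facet normal $c$ along the chain $c,\lfloor c/2\rfloor,\lfloor c/4\rfloor,\dots$. Del Pia [DP26] reached $O(n^2)$ with a chain chosen by Diophantine approximation. This matches the lower bound of Rothvoß and Sanità [RS17].

These upper bounds follow a common plan. One approximates $c$ by shorter vectors and closes the integrality gap that each approximation leaves. The second task rests on the identity $F'=P'\cap F$ for faces $F$ of a rational polytope and on a rank bound for polytopes without integral points. This is so even if one combines scaling with the simplest gap estimate, [BE97, Lemma 9], and settles for $O(n^3\log n)$. Irrational polytopes need a separate reduction.

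In this paper we prove that every polytope $P\subseteq[0,1]^n$, $n\ge1$, has rank at most $\frac12n^2\log_2n+2n+1$, by an argument in which no gap has to be closed. Given an integral inequality valid for $P_I$, add $x_i$ or $1-x_i$ for every variable $x_i$ with an odd coefficient. The result can be divided by two and is then settled by induction. We do this for *all* choices of the added terms. Since $x_i$ and $1-x_i$ have average $1/2$, which rounding removes, the original inequality follows after at most $n$ further iterations. Besides the definition of $P'$, we use only basic linear programming, Cramer's rule and Hadamard's inequality.

The ingredients have precedents. Halving a normal vector comes from [ES03], and the determinant estimate is the standard one, used also in [BE97]. The averaging step is classical: it is how cutting planes simulate resolution [CCT87]. Correcting parities with the bounds $0\le x_i\le1$ is familiar from $\{0,\frac12\}$-cuts [CF96], which suffice to generate the integer hull when the variables are bounded [GVW06]. Our induction runs over the largest violation of an inequality on the cube. Benchetrit, Fiorini, Huynh and Weltge [BFHW18] use the same parameter and lower it by one in each step, whereas we halve it. What is new, to our knowledge, is the combination of these ideas in Proposition 5.

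The sections are arranged as follows. Sect. 2 contains the rounding rule and the averaging lemma. Sect. 3, which is not needed afterwards, recovers the known tight bound $n$ for polytopes in the cube without integral points. In Sect. 4 we show that inequalities with violation at most $n^{n/2}$ suffice, and that the number of iterations needed is logarithmic in the violation. The theorem follows in Sect. 5.

## 2 Preliminaries

For a nonempty compact convex set $Q\subseteq\mathbb R^n$, let

$$Q'=\{x\in Q\mid cx\le\lfloor\max\nolimits_{z\in Q}cz\rfloor\text{ for all }c\in\mathbb Z^n\},$$

and let $\emptyset'=\emptyset$. The set $Q'$ is again compact and convex, and it contains every integral point of $Q$.

Throughout, $n\ge1$ and $P\subseteq[0,1]^n$ is a polytope, not necessarily rational. We put $S=P\cap\mathbb Z^n$, $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. Thus $P^{(t)}\supseteq P_I=\operatorname{conv}(S)$ for all $t$.

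An affine function $f(x)=a_0+a_1x_1+\dots+a_nx_n$ is *integral* if $a_0,\dots,a_n\in\mathbb Z$. We write inequalities in the form $f\ge0$. As $f$ attains its minimum on a nonempty compact set, the definition of the closure gives the *rounding rule*:

$$\text{if $f$ is integral and $f>-1$ on $P^{(t)}$, then $f\ge0$ on $P^{(t+1)}$.}\tag{R}$$

A *literal sum* on a set $J\subseteq\{1,\dots,n\}$ is a function $\ell=\sum_{i\in J}\ell_i$, where each $\ell_i$ is either $x_i$ or $1-x_i$. It is integral, and it is nonnegative on the cube. A literal sum on $\{1,\dots,n\}$ is positive at every non-integral point of the cube.

**1. Lemma** *Let $f$ be integral and $J\subseteq\{1,\dots,n\}$. If $f+\ell\ge0$ on $P^{(t)}$ for every literal sum $\ell$ on $J$, then $f\ge0$ on $P^{(t+|J|)}$.*

**Proof:** We use induction on $|J|$. If $J=\emptyset$, then $\ell=0$ and there is nothing to prove. Otherwise fix $i\in J$, and let $\ell$ be any literal sum on $J\setminus\{i\}$. On $P^{(t)}$ we have

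$$f+\ell+x_i\ge0\qquad\text{and}\qquad f+\ell+1-x_i\ge0,$$

hence $f+\ell\ge-1/2$. By (R), $f+\ell\ge0$ on $P^{(t+1)}$. Now apply the induction hypothesis to $J\setminus\{i\}$ and $t+1$. ∎

## 3 Polytopes in the 0/1 cube with empty integer hull

The two statements of this section are known [BE97]. The first is an immediate application of Lemma 1. For the second we recall the argument of Chvátal, Cook and Hartmann [CCH89].

**2. Corollary** *If $P\subseteq[0,1]^n$ has no integral point, then $P^{(n)}=\emptyset$.*

**Proof:** Every literal sum $\ell$ on $\{1,\dots,n\}$ is positive on $P$, so $\ell-1\ge0$ on $P^{(1)}$ by (R). Apply Lemma 1 with $J=\{2,\dots,n\}$ to $f=x_1-1$ and to $f=-x_1$. This gives $1\le x_1\le0$ on $P^{(n)}$. ∎

**3. Proposition** *For every $n\ge1$, some rational polytope in $[0,1]^n$ without integral points has rank $n$.*

**Proof:** Let $F_j$ consist of the points of $\{0,\frac12,1\}^n$ with exactly $j$ coordinates equal to $\frac12$. The polytope $P=\operatorname{conv}(F_1)$ contains no vertex of the cube. By Corollary 2 it suffices to show $F_j\subseteq P^{(j-1)}$ for $j=1,\dots,n$.

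Assume this for some $j<n$, and let $y\in F_{j+1}$. Whenever $y_i=\frac12$, both points $y\pm\frac12e_i$ lie in $F_j$. In particular, $y\in P^{(j-1)}$. Let $cx\le\delta$ hold on $P^{(j-1)}$, where $c\in\mathbb Z^n$. If $cy$ is an integer, then $cy\le\lfloor\delta\rfloor$. If not, then $c_i\ne0$ for some $i$ with $y_i=\frac12$, so the integer $cy+\frac12$ is at most $cy+\frac12|c_i|\le\delta$. Again $cy\le\lfloor\delta\rfloor$. Hence $y\in P^{(j)}$. ∎

## 4 Valid inequalities and their violation on the 0/1 cube

### 4.1 An exponential bound on the violation

**4. Lemma** *For every $y\in[0,1]^n\setminus P_I$ there is an integral $f$ with $f(y)<0$, $f\ge0$ on $S$, and $f\ge-n^{n/2}$ on $[0,1]^n$.*

**Proof:** Identify real affine functions $h$ with their coefficient vectors in $\mathbb R^{n+1}$. Consider the linear program that minimizes $h(y)$ subject to

$$h(v)\ge0\quad(v\in S),\qquad h(v)\ge-1\quad(v\in\{0,1\}^n\setminus S).$$

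Every feasible $h$ is at least $-1$ on the whole cube, so the program is bounded. Since $y\notin\operatorname{conv}(S)$, some affine function is nonnegative on $S$ and negative at $y$, and a small positive multiple of it is feasible. So the optimal value is negative.

The constraint rows $(1,v)$ span $\mathbb R^{n+1}$, so the optimum is attained at a vertex $h$. This vertex solves a system $Mh=b$, where $M$ is a nonsingular matrix with $n+1$ rows of the form $(1,v)$, and $b\in\{0,-1\}^{n+1}$. Let $D=|\det M|$. By Cramer's rule $f=Dh$ is integral. It satisfies $f(y)<0$, $f\ge0$ on $S$, and $f\ge-D$ on the cube.

Subtracting the first row of $M$ from the others shows that $\pm D$ is the determinant of an $n\times n$ matrix with entries in $\{0,1,-1\}$. Hadamard's inequality gives $D\le n^{n/2}$. ∎

### 4.2 A logarithmic bound on the number of iterations

**5. Proposition** *Let $k\ge0$ be an integer, and let $f$ be integral with $f\ge0$ on $S$ and $f\ge-2^k$ on $[0,1]^n$. Then $f\ge0$ on $P^{((k+1)n+1)}$.*

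**Proof:** We use induction on $k$.

Let $k=0$, and let $\ell$ be any literal sum on $\{1,\dots,n\}$. At an integral point of $P$ we have $f\ge0$ and $\ell\ge0$. At any other point of $P$ we have $f\ge-1$ and $\ell>0$. Thus $f+\ell>-1$ on $P$, and (R) gives $f+\ell\ge0$ on $P^{(1)}$. By Lemma 1, $f\ge0$ on $P^{(n+1)}$.

Let $k\ge1$. Let $J$ be the set of indices $i$ for which $x_i$ has an odd coefficient in $f$, and let $\ell$ be any literal sum on $J$. Every variable has an even coefficient in $f+\ell$, so

$$f+\ell=2g+r\qquad\text{with $g$ integral and }r\in\{0,1\}.$$

At each 0/1 point $v$, the value $g(v)$ is an integer and is at least $(f(v)-1)/2$. Therefore $g\ge0$ on $S$, and $g\ge-2^{k-1}$ on $\{0,1\}^n$ and hence on $[0,1]^n$. By induction, $g\ge0$ on $P^{(kn+1)}$, so $f+\ell\ge0$ on $P^{(kn+1)}$. Since $\ell$ was arbitrary and $|J|\le n$, Lemma 1 gives $f\ge0$ on $P^{(kn+1+n)}$. ∎

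## 5 The rank of polytopes in the 0/1 cube

**6. Theorem** *Every polytope $P\subseteq[0,1]^n$, $n\ge1$, has Chvátal rank at most*

$$\tfrac12n^2\log_2n+2n+1.$$

*For $n\ge2$ this number is at most $6n^3\log_2n$. For $n=1$ we have $P'=P_I$.*

**Proof:** Put $k=\lceil\frac n2\log_2n\rceil$ and $t=(k+1)n+1$. Then $2^k\ge n^{n/2}$ and $t\le\frac12n^2\log_2n+2n+1$. Let $y\in P\setminus P_I$, and take $f$ from Lemma 4. Then $f(y)<0$, while $f\ge0$ on $P^{(t)}$ by Proposition 5. So $y\notin P^{(t)}$, which proves $P^{(t)}=P_I$.

For $n\ge2$ we have $2n+1\le\frac32n^2$, so $t\le2n^2\log_2n\le6n^3\log_2n$. For $n=1$ and nonempty $P=[a,b]$, the cutting planes $x\ge\lceil a\rceil$ and $x\le\lfloor b\rfloor$ describe $P_I$. ∎

For $n\ge2$, the symbol $\log n$ in [BE97] stands for $\lceil\log_2n\rceil$. Hence Theorem 6 contains the main result of that paper, [BE97, Theorem 17], in full.

## References

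[BE97] A. Bockmayr and F. Eisenbrand. On the Chvátal rank of polytopes in the 0/1 cube. Research Report MPI-I-97-2-009, Max-Planck-Institut für Informatik, September 1997.

[BEHS99] A. Bockmayr, F. Eisenbrand, M. Hartmann, and A. S. Schulz. On the Chvátal rank of polytopes in the 0/1 cube. *Discrete Applied Mathematics*, 98:21–27, 1999.

[BFHW18] Y. Benchetrit, S. Fiorini, T. Huynh, and S. Weltge. Characterizing polytopes in the 0/1-cube with bounded Chvátal-Gomory rank. *Mathematics of Operations Research*, 43(3), 2018. arXiv:1611.06593.

[CCH89] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

[CCT87] W. Cook, C. R. Coullard, and Gy. Turán. On the complexity of cutting-plane proofs. *Discrete Applied Mathematics*, 18:25–38, 1987.

[CF96] A. Caprara and M. Fischetti. $\{0,\frac12\}$-Chvátal-Gomory cuts. *Mathematical Programming*, 74:221–235, 1996.

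[Chv73] V. Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics*, 4:305–337, 1973.

[DP26] A. Del Pia. A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210, September 2026.

[ES03] F. Eisenbrand and A. S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica*, 23(2):245–261, 2003.

[GVW06] C. Gentile, P. Ventura, and R. Weismantel. Mod-2 cuts generation yields the convex hull of bounded integer feasible sets. *SIAM Journal on Discrete Mathematics*, 20:913–919, 2006.

[RS17] T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65:212–220, 2017. arXiv:1204.4753.
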